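# A Maximum Principle for Continuous Controls under Nonregular Mixed Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—A mixed constraint becomes a pure state constraint when the control is made a state, but then only continuous controls compete. We determine the effect of this restriction for problems with $C^1$ data, bounded controls and mixed inequality constraints subject to no rank condition. A relaxed control is a limit of asymptotically feasible continuous controls exactly when, at every time, its support lies in one connected component of the control set. Limits of minimizing sequences satisfy a maximum principle with Radon measures as multipliers and a Weierstrass condition on that component. The costate can jump because of mountain passes of the constraint that the limit control never visits, and these jumps cannot be omitted. For normal problems with constraints polynomial in the control and no terminal equalities, a bound $R$ on the rate of the control raises the infimum over continuous controls by $O(R^{-1/2})$. This exponent is sharp.

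## I. INTRODUCTION

The multipliers in the Pontryagin Maximum Principle (PMP) depend on the constraints imposed along the trajectory. A pure state constraint calls for a measure. A mixed constraint

$$g(t,x(t),u(t))\le 0 \tag{1}$$

needs only an integrable function if it is regular, that is, if the gradients in $u$ of its active components are positively linearly independent [6]. Without regularity, Becerril and de Pinho [4], [5] obtain weak necessary conditions involving a finitely additive measure. In [4] they ask for a Weierstrass condition and for a treatment that includes pure state constraints. One of their motives is the validation of computed solutions.

Much is known when all measurable controls compete. Dubovitskii and Milyutin developed local and global maximum principles for nonregular constraints [7], [15]. Dmitruk and Osmolovskii [9] state the local principle with an ordinary measure, attached to the nonregular points in the closure in measure of the optimal control. Constraints linear in the control are studied in [1], and nondegeneracy in [3].

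There is an obvious way around these difficulties: regard $u$ as a state and $\dot u$ as the control. Then (1) is a pure state constraint. Only continuous controls now compete, as they do for a physical actuator, or for a numerical method that imposes (1) at all times on a polynomial control. One might expect the original problem to return as the bound on $\dot u$ is lifted. In general it does not. A continuous control can pass between two components of the control set only where they merge, and they merge only at nonregular points. Section III gives a polynomial example in which every minimizing sequence converges to a regular process that violates the conditions of [4] and [9].

We find the problem that continuous controls do solve, and its maximum principle. We assume $C^1$ data, bounded controls and linear growth of the dynamics. Pure state inequalities are included in (1). Our results are the following.

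- The limits of asymptotically feasible continuous controls are the relaxed controls whose support lies, at every time, in one component of the control set (Theorem 4.2).
- Every limit of a minimizing sequence satisfies a PMP with a Weierstrass condition on that component and an equation for the Hamiltonian (Theorem 5.3). Away from the support of the control, the multiplier is carried by limits of local minima and mountain passes of the constraint function. No rank condition, convexity, transversality or bound on the number of switchings is assumed.
- This part of the multiplier is unavoidable. Whenever two strictly feasible regions of an autonomous polynomial constraint merge, it is nonzero for some smooth cost and dynamics (Proposition 6.3).
- For normal problems with constraints polynomial in $u$ and no terminal equalities, the bound $|\dot u|\le R$ costs $O(R^{-1/2})$, and no better exponent is possible (Theorem 6.2).

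Several earlier ideas are used. Relaxed controls and the topological treatment of endpoint equalities follow Warga [18]. The principle that an infimum gap implies abnormality also goes back to him; see [10], [16]. Our smoothing construction is of the kind used in one-dimensional convex integration [11]. Critical points of mountain pass type come from Hofer [13], their index bound is classical in the smooth case [14], and following a min-max level along a parameter is reminiscent of [17]. Bagagiolo and Bardi [2] show that constrained fast variables become controls under a controllability assumption. Here the fast variable may be confined to one of several components that split and merge as the state moves. At an isolated switching our jump condition has the form known for hybrid systems [8], where the switching surfaces are part of the data.

Section II classifies the nonregular points and Section III presents the example. Section IV describes the limits of continuous controls. The necessary conditions are derived in Section V and applied in Section VI.

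Throughout, "component" means connected component, and a continuum is a nonempty compact connected set. Every uniformly bounded sequence of continua in $\mathbb R^k$ has a subsequence converging to a continuum in the Hausdorff distance. For $E\subset[0,1]\times\mathbb R^k$, the fibre at $t$ is $E(t)=\{u:(t,u)\in E\}$. Vector inequalities are componentwise.

## II. NONREGULAR POINTS OF MIXED CONSTRAINTS

Consider the problem

$$(P)\quad\begin{cases}\text{Minimize } J=\int_0^1L(t,x(t),u(t))\,dt\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad g(t,x(t),u(t))\le0\quad\text{a.e.},\\ x(0)=x_0,\quad \varphi(x(1))\le0,\quad\psi(x(1))=0.\end{cases}$$

Here $x\in\mathbb R^n$ and $u\in\mathbb R^k$, while $g,\varphi,\psi$ take values in $\mathbb R^m,\mathbb R^l,\mathbb R^d$. We allow $l=0$ and $d=0$. Put $G=\max_i g_i$. Our standing hypothesis is:

**(H)** The data are of class $C^1$. There are $\rho,c>0$ such that, for all $t\in[0,1]$ and all $x$, we have $G(t,x,u)>1$ if $|u|\ge\rho$, and $|f(t,x,u)|\le c(1+|x|)$ if $|u|\le\rho$.

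The control set is $U(t,x)=\{u:G(t,x,u)\le0\}$. The components of the open set $\{u:G(t,x,u)<0\}$ are called *wells*.

A point $(t,x,a)$ is *critical* if there is $\gamma\in\mathbb R^m_+$ such that, at this point,

$$\textstyle\sum_i\gamma_i=1,\qquad \gamma_i=0\ \text{ when } g_i<G,\qquad g_u^T\gamma=0. \tag{2}$$

Critical points form a closed set. Those with $G=0$ are the *phase points*. The other points of $U(t,x)$ are *regular*. At a noncritical point $(t,x,a)$, Gordan's alternative gives $e\in\mathbb R^k$ and $\tau>0$ such that

$$G(t',x',u+\sigma e)\le G(t',x',u)-\sigma \tag{3}$$

for $\sigma\in[0,\tau]$ and all $(t',x',u)$ near $(t,x,a)$.

**Definition 2.1:** A point $a$ is a *gate* of a continuous function $F:\mathbb R^k\to\mathbb R$ if it is a local minimizer of $F$, or if each of its neighbourhoods meets at least two components of $\{F<F(a)\}$. We denote by $\Sigma$ the closure of the set of $(t,x,a)$, $t\in[0,1]$, for which $a$ is a gate of $G(t,x,\cdot)$.

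If $a$ is not a gate, it lies in the closure of a component of $\{F<F(a)\}$, and some neighbourhood of $a$ meets no other component.

**Lemma 2.1:** (a) Every point of $\Sigma$ is critical. In particular, a regular point lies in the closure of exactly one well.

(b) Let $K\subset U(t_1,x_1)$ be a compact set of regular points in the closure of one well. Then $K$ has a neighbourhood $W$ such that, for $(t,x,c)$ near $(t_1,x_1,0)$, the set $W\cap\{G(t,x,\cdot)\le c\}$ lies in the closure of one component of $\{G(t,x,\cdot)<c\}$.

**Proof:** (a) By (3), a noncritical point $a$ is not a local minimizer. Each nearby $u$ with $G(u)<G(a)$ is joined to $a+\tau e$ within $\{G<G(a)\}$ by the segments $[u,u+\tau e]$ and $[u+\tau e,a+\tau e]$. So gates are critical, and the critical set is closed.

(b) For $a\in K$ take $e,\tau$ from (3) if $G(a)=0$, and take $e=0$ otherwise. Then $a+\tau e$ belongs to the given well. If $(t,x,c,u)$ is near $(t_1,x_1,0,a)$ and $G(t,x,u)\le c$, the same two segments lie in $\{G(t,x,\cdot)<c\}$, except possibly for $u$ itself. Cover $K$ by finitely many such neighbourhoods and join the corresponding points $a+\tau e$ by paths in the well. These paths remain in $\{G(t,x,\cdot)<c\}$ under a small change of $(t,x,c)$. ∎

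Second derivatives restrict $\Sigma$ further.

**Proposition 2.2:** Let $g$ be of class $C^2$, let $(t,x,a)\in\Sigma$, and let $I=\{i:g_i=G\}$ at this point. Suppose that the gradients $g_{i,u}$, $i\in I$, are affinely independent, and let $\gamma$ satisfy (2). Then $(\gamma\cdot g)_{uu}$ has at most one negative eigenvalue on $\{e:g_{i,u}e=0,\ i\in I\}$.

**Proof:** Suppose that it is negative definite on a plane $\Pi$ in this subspace, and say $1\in I$. For nearby $(t,x)$, complete the functions $s_i=g_i-g_1$, $i\in I\setminus\{1\}$, by linear functions to local coordinates $(s,e,e')$ for $u$. Choose them so that the directions $e\in\mathbb R^2$ span $\Pi$ at the given point. Locally, $G-\gamma\cdot g$ depends on $s$ alone. Since $g_u^T\gamma=0$ at the given point, $G_{ee}$ is negative definite there, and hence in a neighbourhood.

Take a point $b$ of that neighbourhood. If $G_e(b)\neq0$, then $b$ is not critical. If $G_e(b)=0$, then $b$ is not a local minimizer, and $G<G(b)$ on the product of a small circle around $b$ in $e$ with a small ball in $(s,e')$. This product is connected. By concavity in $e$, every point near $b$ is joined to it by a ray along which $G$ does not increase. So the neighbourhood contains no gates, a contradiction. ∎

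## III. AN EXAMPLE

Let $x$ be scalar and $u=(u_1,u_2)$, and consider

$$\begin{cases}\text{Minimize }\int_0^1\big(u_1^2+q(t,u_2)\big)dt,\qquad q(t,u_2)=5(t-\tfrac12)u_2-3u_2^2,\\ \dot x=u_1,\quad x(0)=-\tfrac35,\\ -x-u_2^2\le0,\quad u_2^2-1\le0,\quad u_1^2-4\le0.\end{cases}$$

The function $q(t,\cdot)$ is minimized on $[0,1]$ only at $1$, and on $[-1,0]$ only at $-1$. Among measurable controls the minimum is $-17/4$, attained by $u_1=0$ and $u_2=\operatorname{sign}(\frac12-t)$.

Now let $u$ be continuous and feasible, and let $\tau$ be the first time at which $x=0$. Before that time $u_2$ cannot vanish. If there is no such time, then $J+17/4\ge5/4$. Otherwise $\int_0^\tau u_1^2\,dt\ge9/(25\tau)$, and there are two cases.

If $u_2(0)<0$, then $J+17/4\ge 18/25$ when $\tau\le\frac12$, and $J+17/4\ge5/4$ when $\tau\ge\frac12$. If $u_2(0)>0$, then

$$J+\frac{17}4\ \ge\ \frac9{25\tau}+5\big((\tau-\tfrac12)^+\big)^2\ \ge\ \frac{13}{20},$$

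and the last inequality is strict unless $\tau=3/5$. The lower bound $J=-18/5$ is the cost of

$$\bar u=(1,1)\ \text{ on }[0,\tfrac35),\qquad \bar u=(0,-1)\ \text{ on }(\tfrac35,1].$$

Linear interpolation on $[\frac35,\frac35+\delta]$ gives feasible continuous controls whose costs tend to this value. Thus the infimum over continuous controls is $-18/5$. Along a minimizing sequence, the slack in each of the above inequalities tends to zero, so the sequence converges to $\bar u$ in measure.

Along $\bar u$ only the constraint $u_2^2\le1$ is active. It is regular and independent of $x$. The weak necessary conditions of [4] and [9] therefore reduce to the classical ones, with zero costate. Stationarity in $u_1$ forces the cost multiplier to vanish, and stationarity in $u_2$ removes the last multiplier. So these conditions reject $\bar u$. The missing multiplier belongs to the gates $u_2=0$ at time $3/5$, although $|\bar u_2|\equiv1$.

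## IV. ON LIMITS OF CONTINUOUS CONTROLS

Let $\mathcal R$ be the set of *relaxed controls*, that is, of probability measures $\nu=\nu_t(du)\,dt$ on $[0,1]\times\{|u|\le\rho\}$ whose time marginal is Lebesgue measure. An ordinary control is identified with $\delta_{u(t)}\,dt$. The trajectory $x^\nu$ solves $\dot x=\int f(t,x,u)\,d\nu_t$ with $x(0)=x_0$, and $J(\nu)=\int L(t,x^\nu(t),u)\,d\nu$. In the weak* topology, $\mathcal R$ is compact and metrizable, and $\nu\mapsto(x^\nu,J(\nu))$ is continuous into $C\times\mathbb R$ [18]. The trajectories are uniformly bounded and uniformly Lipschitz.

Every fibre of $A=\operatorname{supp}\nu$ is nonempty. For an ordinary control, $A$ is the closure in measure used in [9].

**Definition 4.1:** A relaxed control $\nu$ is *linked* if, for every $t\in[0,1]$, the fibre $A(t)$ lies in one component of $U(t,x^\nu(t))$. It is *strictly linked* if every $A(t)$ lies in one well.

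**Lemma 4.1:** Let $\nu^*$ be strictly linked, with trajectory $x^*$ and support $A^*$. Let $A_r$ be the closed $r$-neighbourhood of $A^*$, and let

$$\mathcal N=\{\nu\in\mathcal R:\ \operatorname{supp}\nu\subset A_r,\ \|x^\nu-x^*\|_\infty\le r\}.$$

If $r>0$ is small, there are continuous maps $S_N:\mathcal N\to\mathcal R$, converging uniformly to the inclusion, whose values are polynomial controls with $G<0$ on $[0,1]$.

**Proof:** For each $t$ choose a connected open set $O_t\supset A^*(t)$ whose closure lies in a well. There are a neighbourhood of $t$ and a number $r_t>0$ such that, for $s$ in this neighbourhood,

$$A_{r_t}(s)\subset O_t,\qquad G(s,x,u)<0\ \text{ for } u\in O_t,\ |x-x^*(s)|\le2r_t. \tag{4}$$

Take a finite subcover and let $r$ be at most the smallest of its numbers $r_t$. For large $N$, each interval $I_i=[\frac{i-1}N,\frac iN]$ lies in a member of the cover. Call the corresponding open set $O_i$, and choose $b_i\in A^*(i/N)$.

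Choose a finite $1/N$-net $\{a_{ij}\}_j$ in the compact set $\bigcup_{s\in I_i}A_r(s)\subset O_i$. Choose also a continuous partition of unity $\{\chi_{ij}\}_j$ on this set, with $\chi_{ij}$ supported within $2/N$ of $a_{ij}$.

Given $\nu\in\mathcal N$, define a control on $I_i$ as follows. It travels in $O_i$ from $b_{i-1}$ through all the $a_{ij}$ to $b_i$, along fixed parametrized paths of total duration $N^{-2}$. It rests at $a_{ij}$ for the time

$$(1-1/N)\int_{I_i}\int\chi_{ij}\,d\nu_t\,dt .$$

The resulting control is continuous on $[0,1]$, and depends continuously on $\nu$ in the supremum norm. Testing against continuous functions shows that it tends to $\nu$ as $N\to\infty$, uniformly on $\mathcal N$. For large $N$ its trajectory is therefore within $2r$ of $x^*$, and (4) gives $G<0$.

Since $\mathcal N$ is compact, for each such $N$ these controls form a compact subset of $C$, along which $G$ is uniformly negative. Their Bernstein polynomials of a sufficiently high fixed degree define $S_N$. ∎

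**Theorem 4.2:** A relaxed control is linked if and only if it is the limit of continuous controls $u_j$, with trajectories $x_j$, such that

$$\limsup_{j\to\infty}\ \max_t\ G(t,x_j(t),u_j(t))\le0.$$

In that case the $u_j$ can be taken polynomial.

**Proof:** A linked control is strictly linked for the constraints $g_i-\delta\le 0$, where $0<\delta<1$. Lemma 4.1 gives the polynomials.

Conversely, let $u_j\to\nu$ be as stated, and take $a,b\in A(t)$. There are times $s_j,s_j'\to t$ with $u_j(s_j)\to a$ and $u_j(s'_j)\to b$. The image under $u_j$ of the interval between $s_j$ and $s_j'$ is a continuum. A subsequence of these images converges to a continuum in $U(t,x^\nu(t))$ containing $a$ and $b$. ∎

Call a linked control *admissible* if it satisfies the endpoint constraints. By Theorem 4.2, the admissible linked controls are the intersection, over $\delta>0$, of the closures of the sets of continuous controls that violate the mixed and endpoint constraints by at most $\delta$. They thus form a compact set. If it is nonempty, $J$ attains a minimum $V_*$ on it, at a *linked minimizer*. The infimum over continuous controls with tolerance $\delta$ tends to $V_*$ as $\delta\downarrow0$.

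For a linked control and $\delta\in[0,1]$, let $B_\delta(t)$ be the component of $\{G(t,x^\nu(t),\cdot)\le\delta\}$ containing $A(t)$. The *branch* of $\nu$ is the set $B$ with fibres $B_0(t)$.

**Lemma 4.3:** If $t_j\to t$, $\delta_j\to0$, $u_j\in B_{\delta_j}(t_j)$ and $u_j\to u$, then $u\in B(t)$. In particular, $B$ is compact.

**Proof:** A subsequence of the continua $B_{\delta_j}(t_j)$ converges to a continuum in $U(t,x^\nu(t))$. This limit contains $u$, and it meets $A(t)$ because $A$ is compact. ∎

## V. NECESSARY CONDITIONS

A polynomial control is *strictly feasible* if $G<0$ on $[0,1]$, $\varphi(x(1))<0$ and $\psi(x(1))=0$. We fix a relaxed control $\nu$, with trajectory $\bar x$, support $A$ and branch $B$, and assume:

**(M)** $\nu$ is linked and admissible, and in some neighbourhood of $\nu$ no strictly feasible polynomial control has cost less than $J(\nu)$.

Linked minimizers satisfy (M). By Theorem 4.2, so does every limit point of a minimizing sequence for $(P)$ in any class of continuous controls that contains the polynomials. Below, the data are evaluated along $\bar x$ unless stated otherwise.

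Call a time $t$ *plain* if $A(t)$ consists of regular points in the closure of a single well, and denote this well by $D(t)$. Let $T_0$ be the set of the other times, at which the control meets a phase point or uses more than one well. Lemma 2.1(b), applied to $A(t)$, shows that $T_0$ is closed. Applied to $A(t)\cup\{u\}$, it shows that $D=\{(t,u):t\notin T_0,\ u\in D(t)\}$ is relatively open. Clearly $D\subset B$.

Fix a closed set $T$ with $T_0\subset T\subset[0,1]$, and put

$$Z=A\cup\{(t,u)\in B:\ t\in T,\ (t,\bar x(t),u)\in\Sigma\}, \tag{5}$$

$$Z^+=Z\cup D\cup\{(t,u)\in B:\ t\in T,\ G<0\}.$$

The set $Z$ is compact, $Z^+\subset B$ is a countable union of compact sets, and $G<0$ on $Z^+\setminus Z$.

A *variation* is a triple $v=(\nu',w,\theta)$, where

- $\nu'\in\mathcal R$ and $\operatorname{supp}\nu'\subset Z^+$;
- $w:[0,1]\times\mathbb R^k\to\mathbb R^k$ is bounded and continuous;
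- $\theta\in C^1[0,1]$ and $\theta(0)=\theta(1)=0$.

Variations form a convex set. Define $y$, with $y(0)=0$, and $J'(v)$, $\Gamma^v$ by

$$\dot y=\int(f_t\theta+f_xy+f_uw+\dot\theta f)\,d\nu_t+\int f\,d(\nu'_t-\nu_t),$$

$$J'(v)=\int(L_t\theta+L_xy+L_uw+\dot\theta L)\,d\nu+\int L\,d(\nu'-\nu),$$

$$\Gamma^v(t,u)=g+g_t\theta+g_xy+g_uw .$$

All three depend affinely on $v$.

For small $\varepsilon>0$, let $\nu^\varepsilon\in\mathcal R$ be the image of $(1+\varepsilon\dot\theta)\big((1-\varepsilon)\nu+\varepsilon\nu'\big)$ under the map $(t,u)\mapsto(t+\varepsilon\theta(t),\,u+\varepsilon w(t,u))$. If $x^\varepsilon$ is its trajectory, then $\xi(t)=x^\varepsilon(t+\varepsilon\theta(t))$ solves

$$\dot\xi=(1+\varepsilon\dot\theta)\int f(t+\varepsilon\theta,\xi,u+\varepsilon w)\,d\big(\nu_t+\varepsilon(\nu_t'-\nu_t)\big). \tag{6}$$

Differentiable dependence on parameters gives

$$\xi=\bar x+\varepsilon y+o(\varepsilon),\qquad J(\nu^\varepsilon)=J(\nu)+\varepsilon J'(v)+o(\varepsilon). \tag{7}$$

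These expansions are uniform in $t$, and in $v$ over the convex hull of finitely many variations.

The next lemma is the main step. It shows that a variation pointing inward on $Z$ keeps the control linked, even if it points outward on the rest of the branch.

**Lemma 5.1:** Let $v_0,\dots,v_d$ be variations with $\Gamma^{v_j}<0$ on $Z$. There are $\kappa,\varepsilon_0>0$ with the following property. For every convex combination $v$ of the $v_j$, every $\varepsilon\in(0,\varepsilon_0)$ and every $t$, the fibre of $\operatorname{supp}\nu^\varepsilon$ at $t$ lies in one component of $\{G(t,x^\varepsilon(t),\cdot)<-\kappa\varepsilon\}$.

**Proof:** Choose $\kappa>0$ and a relatively open set $O\supset Z$ on which all components of all $\Gamma^{v_j}$ are less than $-4\kappa$. The same then holds for $\Gamma^v$. Let $E\subset Z^+$ be the compact union of $A$ and the supports of the $\nu_j'$. Below, "for small $\varepsilon$" is always uniform in $t$ and $v$.

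For fixed $t$ and $s\in[0,\varepsilon]$, put

$$F_s(u)=G\big(t+s\theta(t),\,\bar x(t)+sy(t),\,u\big)+\kappa(3s-\varepsilon),\qquad a_s=a+sw(t,a).$$

By (7), it suffices to prove that for $a,b\in E(t)$ the points $a_\varepsilon,b_\varepsilon$ lie in the same component of $\{F_\varepsilon<0\}$.

*Step 1: descent on $O$.* For small $\varepsilon$, $(t,u)\in O$ and $0\le r\le s\le\varepsilon$, we claim that

$$F_r(u)<0\ \Longrightarrow\ F_s\big(u+(s-r)w(t,u)\big)<0. \tag{8}$$

The expression on the right is the maximum of $m$ functions of $s$ of class $C^1$, one for each $g_i$, all negative at $s=r$. At a zero of the $i$th function we have $g_i(t,\bar x(t),u)=O(\varepsilon)$. Its derivative there is therefore $\Gamma_i^v(t,u)+3\kappa+o(1)$, which is negative. So it has no first zero, and (8) follows.

We have $G\le0$ on $E$, and $G<0$ on the compact set $E\setminus O$. Together with (8), this gives, for small $\varepsilon$,

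$$F_s(a_s)<0\qquad\text{for all }a\in E(t),\ s\in[0,\varepsilon]. \tag{9}$$

*Step 2: times away from $T$.* The set $Y=\{(t,u)\in B\setminus O:(t,\bar x(t),u)\in\Sigma\}$ is compact, and its projection on the time axis misses $T$. Choose a relatively open $T'\supset T$ whose closure also misses this projection.

For $t_1\notin T'$, the fibre $E(t_1)$ is a compact set of regular points in $\overline{D(t_1)}$. Lemma 2.1(b) with $c=-2\kappa\varepsilon$, together with (9), proves the assertion for $t$ near $t_1$ and small $\varepsilon$. By compactness, it holds for all $t\notin T'$ and small $\varepsilon$.

*Step 3: times in $T'$.* There is a constant $M$ such that $\{F_s<0\}\subset\{G(t,\bar x(t),\cdot)\le M\varepsilon\}$. Put $K=B_{M\varepsilon}(t)$. By (9), $a_s\in K$. Hence every path in $\{F_s<0\}$ starting at $a_s$ lies in $K$.

For small $\varepsilon$, the set $K\setminus O(t)$ contains no gate of any $F_s$. Otherwise, letting $\varepsilon\to0$ and using Lemma 4.3, we would obtain a point of $Y$ over the closure of $T'$.

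Now fix $\varepsilon,t,a,b$. Let $I$ be the set of $s\in[0,\varepsilon]$ for which $a_s$ and $b_s$ lie in the same component of $\{F_s<0\}$. It is relatively open, since a joining path survives small changes of $s$. It contains $0$, since $B(t)\subset\{F_0<0\}$. To obtain $I=[0,\varepsilon]$, we suppose that $s>0$ and $[0,s)\subset I$, and show that $s\in I$.

The compact set $N=\{u\in K\setminus O(t):F_s(u)=0\}$ contains no gate of $F_s$. Label each of its points by the unique component of $\{F_s<0\}$ that meets its small neighbourhoods. By compactness there is $r>0$ such that, for each $u\in N$, the open ball of radius $2r$ about $u$ meets only the component labelling $u$. Points of $N$ at distance less than $2r$ then have equal labels.

Extend the labels to the open $r$-neighbourhood $N_r$ of $N$, and label each point of $\{F_s<0\}$ by its own component. The two rules agree on the overlap. The label is thus a locally constant function on the open set

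$$\Omega=\{F_s<0\}\cup N_r.$$

For small $\eta>0$, take a path $\omega$ from $a_{s-\eta}$ to $b_{s-\eta}$ in $\{F_{s-\eta}<0\}$. We claim that the shifted path $\omega+\eta w(t,\omega)$ lies in $\Omega$ if $\eta$ is small enough. If not, there are $\eta_j\to0$ and $u_j\in K$ with

$$F_{s-\eta_j}(u_j)<0,\qquad u_j+\eta_jw(t,u_j)\notin\Omega.$$

By (8), $u_j\notin O(t)$. A limit point of $(u_j)$ then lies in $K\setminus O(t)$ and satisfies $F_s=0$. It therefore belongs to $N$ but not to $N_r$, which is impossible.

The label is constant along the shifted path. The ends of this path tend to $a_s$ and $b_s$ as $\eta\to0$, and these points lie in $\{F_s<0\}$ by (9). Hence $s\in I$. ∎

**Lemma 5.2:** There are $\lambda_0\ge0$, $\alpha\in\mathbb R^l_+$, $\beta\in\mathbb R^d$ and nonnegative Radon measures $\zeta=(\zeta_1,\dots,\zeta_m)$ on $Z$, not all zero, such that every variation satisfies

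$$\lambda_0J'(v)+\alpha\cdot\big(\varphi+\varphi_xy(1)\big)+\beta\cdot\psi_xy(1)+\int\Gamma^v\cdot d\zeta\ge0. \tag{10}$$

If some neighbourhood of $\nu$ contains no strictly feasible polynomial control, one can take $\lambda_0=0$.

**Proof:** Call $v$ *improving* if $J'(v)<0$, $\varphi+\varphi_xy(1)<0$, and $\Gamma^v<0$ on $Z$. We claim that $0$ is not interior to the convex set

$$Q=\{\psi_xy(1):v\text{ improving}\}\subset\mathbb R^d.$$

For $d=0$ this means that $Q$ is empty.

Suppose otherwise. Choose improving $v_0,\dots,v_d$ whose images $e_j\in Q$ are affinely independent and sum to zero. For $\mu$ in the unit simplex $\Delta$, let $\nu^{\varepsilon,\mu}$ be the perturbation defined by $\sum\mu_jv_j$. By (6), its endpoint $x^{\varepsilon,\mu}(1)$ is a $C^1$ function of $\varepsilon\mu$ near $0\in\mathbb R^{d+1}$. Hence

$$\Psi_\varepsilon(\mu)=\varepsilon^{-1}\psi\big(x^{\varepsilon,\mu}(1)\big)\longrightarrow\textstyle\sum_j\mu_je_j\quad\text{in }C^1(\Delta).$$

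For small $\varepsilon$, the map $\Psi_\varepsilon$ thus has a nondegenerate zero $\mu_\varepsilon$ in the relative interior of $\Delta$. By (7) and Lemma 5.1, the control $\nu^*=\nu^{\varepsilon,\mu_\varepsilon}$ is strictly linked, satisfies $\varphi<0$, and costs less than $\nu$.

On a small closed ball about $\mu_\varepsilon$, the controls $\nu^{\varepsilon,\mu}$ belong to the set $\mathcal N$ of Lemma 4.1, and $\Psi_\varepsilon$ has nonzero degree. Replacing $\nu^{\varepsilon,\mu}$ by $S_N\nu^{\varepsilon,\mu}$ preserves this degree for large $N$. We obtain a strictly feasible polynomial control with cost less than $J(\nu)$. It is arbitrarily close to $\nu$ if $\varepsilon$ is small and $N$ is large. This contradicts (M) and proves the claim.

If $Q$ is empty, the convex set of all triples $\big(J'(v),\ \varphi+\varphi_xy(1),\ \Gamma^v|_Z\big)$ misses the open negative cone of $\mathbb R\times\mathbb R^l\times C(Z;\mathbb R^m)$. If $Q$ is nonempty, there is $\beta_0\ne0$ with $\beta_0\cdot e\ge0$ on $Q$, and the same is true after appending the coordinate $\beta_0\cdot\psi_xy(1)$. In both cases, the Hahn–Banach and Riesz theorems give (10).

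For the last assertion, repeat the proof with $J'(v)$ omitted. ∎

We now interpret (10). The variation $(\nu,0,0)$ gives $\alpha\cdot\varphi+\int g\cdot d\zeta\ge0$. Each term is nonpositive, so each vanishes.

Put $H=p\cdot f-\lambda_0L$, where $p$ is the solution, of bounded variation, of the linear Volterra equation

$$p(t)=-\varphi_x^T\alpha-\psi_x^T\beta+\int_{(t,1]\times\mathbb R^k}H_x\,d\nu-\int_{(t,1]\times\mathbb R^k}g_x^T\,d\zeta. \tag{11}$$

By Fubini's theorem,

$$\int_0^1p\cdot\dot y\,dt=p(1)\cdot y(1)+\int H_x\cdot y\,d\nu-\int(g_xy)\cdot d\zeta.$$

Substituting the equation for $y$ turns (10) into

$$\int(g_t\theta+g_uw)\cdot d\zeta\ \ge\ \int(H_t\theta+H_u\cdot w+\dot\theta H)\,d\nu+\int H\,d(\nu'-\nu). \tag{12}$$

Let $h(t)=\int H\,d\nu_t$. Since $w$ is arbitrary, $g_u^T\zeta=H_u\nu$. Since $\theta$ is arbitrary, the distributional derivative of $h$ on $(0,1)$ is the time marginal of $H_t\nu-g_t\cdot\zeta$. What remains of (12) is $\int H\,d\nu'\le\int H\,d\nu$.

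It follows that $H\le h(t)$ on $Z^+(t)$ for almost every $t$. Indeed, otherwise there would be a compact $Z'\subset Z^+$ such that $\max_{Z'(t)}H>h(t)$ on a set of times of positive measure. Replacing $\nu_t$ at those times by the Dirac mass at a measurable selection of maximizers would violate the last inequality.

For $t\notin T$ we have $Z^+(t)\supset D(t)$. For $t\in T$, the set $Z^+(t)$ is dense in $B(t)$. To see this, note that a point of $B(t)$ with $G=0$ either is a gate, and so lies in $Z(t)$, or lies in the closure of a well, which is then contained in $B(t)$. We have proved our main result.

**Theorem 5.3:** Assume (H) and (M). Let $T$ be closed with $T_0\subset T\subset[0,1]$, and define $Z$ by (5). Then there exist $\lambda_0\ge0$, $\alpha\in\mathbb R^l_+$, $\beta\in\mathbb R^d$, nonnegative Radon measures $\zeta_1,\dots,\zeta_m$ on $Z$, and a function $p$ of bounded variation such that, with $H=p\cdot f-\lambda_0L$:

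**(NT)** $(\lambda_0,\alpha,\beta,\zeta)\ne0$;

**(CS)** $\alpha\cdot\varphi(\bar x(1))=0$, and $g_i=0$ $\zeta_i$-a.e. for each $i$;

**(AE)** $p$ satisfies (11);

**(SC)** $g_u^T\zeta=H_u\nu$ as measures on $[0,1]\times\mathbb R^k$;

**(WC)** for almost every $t$, $\nu_t$ is concentrated on the maximizers of $H$ over $B(t)$ if $t\in T$, and over $\overline{D(t)}$ if $t\notin T$;

**(HE)** the maximum $h(t)$ agrees a.e. with a function of bounded variation, and on $(0,1)$ the measure $dh$ is the time marginal of $H_t\nu-g_t\cdot\zeta$.

The choice $T=[0,1]$ gives the Weierstrass condition on the whole branch. The choice $T=T_0$ gives the smallest set $Z$.

Write $\zeta=z\nu+\zeta^s$, with $\zeta^s$ singular with respect to $\nu$. Then (SC) splits into the classical relation $H_u=g_u^Tz$ $\nu$-a.e. and the relation $g_u^T\zeta^s=0$. By (CS), $\zeta^s$ is therefore carried by phase points.

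We call the restriction of $\zeta$ to $Z\setminus A$ its *remote part*. A strict local minimizer of $G$ at level zero is a whole component of the control set, so it is never remote. Thus, for a single $C^2$ constraint whose phase points have nonsingular $g_{uu}$, Proposition 2.2 places the remote part on saddles of index exactly one.

If $0<t<1$ and $B(t)$ contains a single phase point $a$, with a unique $\gamma$ in (2), we obtain the corner condition

$$p(t+)-p(t-)=c\,g_x^T\gamma,\qquad h(t+)-h(t-)=-c\,g_t\cdot\gamma,\qquad c\ge0.$$

Here the derivatives are evaluated at $(t,\bar x(t),a)$, whether or not the control comes near $a$.

In Section III we have $T_0=\{3/5\}$. The theorem holds with $\lambda_0=1$, with $p=2$ before $3/5$ and $p=0$ afterwards, and with $\zeta_1$ an atom of mass $2$ at $t=3/5$, $u=(0,0)$. The Hamiltonian has the value $7/2$ on both sides of the jump. The control value $u_2=-1$ is feasible and gives a larger Hamiltonian on $(\frac12,\frac35)$, so (WC) cannot be extended to the whole control set.

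Two special cases connect the theorem with known results.

**Corollary 5.4:** (a) If $B$ contains no phase point, then $\zeta=z\nu$ and $p$ is absolutely continuous.

(b) Let $(\bar x,\bar u)$ be a strong local minimizer of $(P)$ among measurable controls, and suppose that every $U(t,\bar x(t))$ is connected. Then Theorem 5.3 holds with the Weierstrass condition on all of $U(t,\bar x(t))$.

**Proof:** In (a), $\zeta^s=0$. In (b), continuity of $G$ gives $A(t)\subset U(t,\bar x(t))$ for every $t$. So (M) holds, and we take $T=[0,1]$. ∎

Case (b) lies within the scope of the Dubovitskii–Milyutin theory [7], [15]. The limits treated by Theorem 5.3 need not be even weak local minimizers among measurable controls, as Section III shows.

## VI. NORMALITY, RATE LIMITS AND SHARPNESS

Call a linked minimizer *normal* if, for some $T$, no multipliers in Theorem 5.3 have $\lambda_0=0$.

**Corollary 6.1:** If a normal linked minimizer exists, the infimum of $(P)$ over polynomial controls and the infimum over continuous controls both equal $V_*$.

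**Proof:** Feasible continuous controls are linked, so both infima are at least $V_*$. By the last assertion of Lemma 5.2, the normal minimizer is a limit of strictly feasible polynomial controls. ∎

Let $V_R$ be the infimum of $(P)$ over Lipschitz controls with $|\dot u|\le R$.

**Theorem 6.2:** Assume (H) and $d=0$. Suppose that each $g_i(t,x,\cdot)$ is a polynomial of degree bounded independently of $(t,x)$, and that a normal linked minimizer exists. Then

$$0\le V_R-V_*=O(R^{-1/2})\qquad\text{as }R\to\infty.$$

The exponent cannot be improved in this class of problems.

**Proof:** There is a variation with $\Gamma^v<0$ on $Z$ and $\varphi+\varphi_xy(1)<0$. Otherwise the separation in Lemma 5.2, without the cost, would give multipliers with $\lambda_0=0$. After decreasing $\kappa$, the perturbation $\nu^\varepsilon$ satisfies the conclusion of Lemma 5.1 together with

$$\varphi(x^\varepsilon(1))\le-\kappa\varepsilon,\qquad J(\nu^\varepsilon)\le V_*+O(\varepsilon).$$

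Take $N=\lceil\sqrt R\,\rceil$, $t_i=i/N$ and $\varepsilon=M/N$, where $M$ is a large constant. Put

$$Q_i=\{u:G(t_i,x^\varepsilon(t_i),u)\le-\kappa\varepsilon/2\}.$$

If $M$ is large, each fibre of $\operatorname{supp}\nu^\varepsilon$ over $[t_i,t_{i+1}]$ lies in one of the finitely many components of $Q_i$. The times assigned to each component form a closed set, so the component is the same throughout the interval.

We use the following fact [19, Chapter 4]. If a subset of a ball of radius $\rho$ in $\mathbb R^k$ is defined by $m$ polynomial inequalities, then any two points of one component are joined in that set by a path whose length is bounded in terms of $\rho$, $k$, $m$ and the degrees.

By Carathéodory's theorem, the $\nu^\varepsilon$-mean of $(f,L)(t_i,x^\varepsilon(t_i),\cdot)$ over $[t_i,t_{i+1}]$ is a convex combination of its values at $n+2$ points of these fibres. Choose also a point of the fibre at each node $t_i$. Between consecutive nodes, let the control visit the $n+2$ points, travelling in $Q_i$ at speed $R$. Divide the remaining time among these points according to their weights.

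Travel takes time $O(1/R)=O(N^{-2})$ per interval. By Gronwall's inequality, the trajectory and cost differ from those of $\nu^\varepsilon$ by $O(1/N)$, with a constant independent of $M$. For large fixed $M$ the control is therefore feasible, and its cost is $V_*+O(1/N)$.

For sharpness, take

$$\dot x=u\in\mathbb R^2,\qquad x(0)=(0,1),\qquad L=x_2+1-u_1^2,$$

with constraints $\pm x_1-x_2\le0$, $u_1^2-1\le0$ and $u_2^2-4\le0$. Since $x_2\ge(1-2t)^+$, we have $V_*\ge1/4$. Equality holds for the linked control that gives equal weights to $u_1=\pm1$ and has $u_2=-2$ before $t=\frac12$ and $u_2=0$ afterwards.

This minimizer is normal for $T=[0,1]$. Indeed, if $\lambda_0=0$, then $p_2(t)$ is the mass over $(t,1]$ of the two state constraint multipliers, and (WC) forces $p_2=0$ a.e. These constraints are inactive at $t=0$, so their multipliers vanish. Then $p=0$, and (SC) and (CS) remove the others.

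Now let $|\dot u|\le R$ with $R\ge1$, and consider an interval of length $R^{-1/2}$ in $[\frac12,1]$. If $|u_1|\le\frac12$ somewhere in it, then $|u_1|\le\frac34$ for a time at least $1/(4R)$, so $\int(1-u_1^2)\,dt\ge7/(64R)$. Otherwise $x_1$ is monotone with $|\dot x_1|>\frac12$, so $\int x_2\,dt\ge\int|x_1|\,dt\ge1/(8R)$. Summing over $\lfloor\sqrt R/2\rfloor$ such intervals gives $V_R-V_*\ge cR^{-1/2}$ for large $R$, with $c>0$. ∎

Finally, the behaviour seen in Section III occurs wherever two wells of an autonomous polynomial constraint merge.

**Proposition 6.3:** Let $g=g(x,u)$ be a polynomial satisfying (H), and let $G(x_1,a)<0$ and $G(x_1,b)<0$. Suppose that $a,b$ lie in the same component of $U(x_1)$, but in different components of $U(x_1-se)$ for some $e\in\mathbb R^n$ and all small $s>0$. Then there are $x_0$ and $C^\infty$ functions $f,L$ such that the problem with free endpoint has a unique linked minimizer. It is a piecewise constant control along which $G<0$, and all its multipliers in Theorem 5.3 have a nonzero remote part.

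**Proof:** By Hardt's triviality theorem [12], for small $s_0$ the set $\{(s,u):0<s\le s_0,\ u\in U(x_1-se)\}$ is homeomorphic, fibre by fibre, to a product. It thus splits into finitely many relatively closed sheets with connected fibres. A linked control cannot change sheet while its state remains on this half-open segment.

Decreasing $s_0$, take disjoint closed balls $K_a,K_b$ about $a,b$ on which $G(x_1-se,\cdot)<0$ for $|s|\le s_0$. They lie on different sheets. Let $\Lambda=\{a+r\xi:|r|\le r_0\}$, with $|\xi|=1$, be a short segment inside $K_a$. Choose smooth functions $\omega,\chi,q$ of $u$ such that

- $|\omega|\le s_0/2$, $\omega(a+r\xi)=r$ on $\Lambda$, and $\omega(b)=0$;
- $|\chi|\le1$, $\chi=1$ on $K_a$, and $\chi=-1$ on $K_b$;
- $q\ge0$, $q$ vanishes exactly on $\Lambda\cup\{b\}$, and $q\ge2$ outside the two balls.

For small $\sigma>0$, put

$$f=\omega(u)e,\qquad L=\omega^2+q+(t-\tfrac12)\chi,\qquad x_0=x_1-\sigma e.$$

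If the state first reaches $x_1$ at time $\tau$, Jensen's inequality gives $\int\omega^2d\nu\ge\sigma^2/\tau$. Before that time, $L-\omega^2\ge t-\frac12$ on the sheet of $a$, and $L-\omega^2\ge\frac12-t$ on the other sheets. At all times, $L-\omega^2\ge-|t-\frac12|$.

Consequently, a linked control that starts on the sheet of $a$ and reaches $x_1$ satisfies

$$J+\tfrac14\ge\sigma^2/\tau+\big((\tau-\tfrac12)^+\big)^2,$$

and every other linked control satisfies $J+\frac14>2\sigma^2$. The right side above has a unique minimizer $\tau\in(\frac12,1)$, with value less than $2\sigma^2$. This value is attained only by the control equal to $a+(\sigma/\tau)\xi$ before $\tau$ and to $b$ afterwards, and that control is linked.

Since $G<0$ on its support, the whole of $\zeta$ is remote. If $\zeta=0$, then $\lambda_0>0$ and $p=0$, so (SC) gives $L_u=0$ along the control. But before $\tau$ the derivative of $L$ in the direction $\xi$ is $2\sigma/\tau\neq0$. ∎

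## VII. FUTURE WORK

Theorem 5.3 concerns mixed inequalities. An equality written as two inequalities is covered by Theorem 4.2, but it makes the multiplier rule trivial. More generally, our multipliers can degenerate, and it would be useful to extend the conditions of [3] to remote gates. We have not shown that the multipliers of the rate-limited problems converge to ours. Finally, a continuous feedback depends on several variables, so higher connectivity of the control sets should enter. We expect saddles of higher index to carry multipliers in that setting.
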